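\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\renewcommand{\d}{\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\roman{enumi})}

\title{Exact Gaussian Jump Bridges and Their Optimal Number of Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct jump bridges for time series generation whose kernels are sums of $r$ scaled Gaussians, both before and after averaging over the data. They follow the probability path of Pfohl et al., where scaled Gaussians served as an approximation. In every dimension $d$, only $r$ intensities have to be learned, the loss is explicit, and its minimizer reproduces the path exactly. We also determine the least expected number of jumps of such bridges. It is $e^{\Theta(d)}$ for $r=1$ and $\Theta(\sqrt d+d/\log r)$ uniformly in $r\ge2$. For $r\geq 2$ with $\log r=o(\sqrt d)$, it is asymptotic to the capacity of a Gaussian channel divided by $\log r$. The lower bounds hold for every linear parametrization with $r$ outputs.
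\end{abstract}

\section{Introduction}
Simulation-free generative models have become a common tool for irregularly sampled time series. They connect consecutive observations by explicit bridges and train a network to match the bridge generators, given a memory of the past \cite{zhang,pfohl}. Recent work studies the choice of the bridge noise \cite{which} and Schr\"odinger bridges with jumps \cite{demarco}.

Jumps are harder to learn than drifts, since the network has to output a measure on $\R^d$ instead of a vector. The authors of \cite{gm}, who introduced generator matching, represent this measure by binning. Pfohl et al.\ \cite[Theorems 3.3, 3.5 and 3.6]{pfohl} derive a jump bridge for a stabilized Gaussian path and fit a scaled Gaussian to its kernel. Their Kullback--Leibler loss involves only two moments of the jump distribution, for which they give formulas when $d\le2$. However, the kernel is not Gaussian, and the fitted generator violates the forward equation even for a single data point. They name this restriction as a limitation and suggest Gaussian mixtures or exponential families as a next step.

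In this paper, we keep the path and change the bridge, so that the Gaussian parametrization becomes exact. The price is a larger number of jumps, which is the number of events that a sampler has to simulate. We determine this price. Let $\rho^2$ be the variance of the path at its endpoints, and consider increments of norm at most $s\sqrt d$. Then the best bridge with $r\ge2$ Gaussian components makes $\mathsf N_r$ jumps on average, for the worst increment, where
\begin{equation}\label{eq:intro}
\mathsf N_r\asymp\sqrt d+\frac{d}{\log r},
\qquad\text{and}\qquad
\mathsf N_r\sim\frac{d\,\log(1+s^2/\rho^2)}{2\log r}\quad\text{if }d\to\infty,\ \log r=o(\sqrt d).
\end{equation}
One component is also enough for exactness, but it requires exponentially many jumps.

Without a constraint on the kernel, the least number of jumps is the total variation length of the path. Bounds of this kind are known from speed limits \cite{speed} and from discrete generative models \cite{activity}. Our bridge with one component is a time-dependent version of the Restore process \cite{restore}. For more components we use channel simulation \cite{harsha,li}, which has been applied to compression with diffusion models in \cite{theis}; see also the codebook models of \cite{ddcm}. In contrast to those discrete-time schemes, a bridge has to be Markov on $\R^d$ without a shared random seed, and it must have the prescribed law at every time. Mutual information also appears in upper bounds on the number of steps of diffusion samplers \cite{reeves,aghapour}, and \cite{xun} gives a lower bound on the number of score queries. These results concern approximate sampling in a different cost model.

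\textbf{Contributions.}
We remove the approximation from the jump model of \cite{pfohl} and find the optimal cost of doing so.
\begin{itemize}
\item In Theorems \ref{th:one} and \ref{th:many}, we construct bridges with $r$ Gaussian components for all $r,d\ge1$. By Proposition \ref{prop:loss}, their loss has a closed form and an exact minimizer. Two scalar outputs and $O(d)$ jumps suffice for increments of norm $O(\sqrt d)$.
\item In Theorem \ref{th:lower}, we bound the number of jumps from below for every bridge whose kernels span a space of dimension $r$. By Proposition \ref{prop:rank}, this covers all regular finite-dimensional families that contain the data-averaged kernels.
\item Our main result, Theorem \ref{th:main}, shows that these bounds match. It determines $\mathsf N_r$ within a factor $2+o(1)$ for all $r\ge2$, and within $1+o(1)$ if $\log r/\sqrt d$ tends to $0$ or $\infty$.
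\end{itemize}
The results are theoretical and concern population minimizers. The proofs are collected in Appendices \ref{app:basic}--\ref{app:lower}.

\section{Problem Setting}\label{sec:setting}
We first consider one observation interval, rescaled to $[0,1]$, with endpoints $x_0,x_1\in\R^d$. After a translation we have $x_0=0$, and we write $z=x_1$. For fixed $\eta,\rho>0$, let $p_t^z$ be the density of
\[
\NN(tz,\tau_tI_d),\qquad \tau_t\coloneqq\eta^2t(1-t)+\rho^2 .
\]
This is the path of \cite[Theorem 3.3]{pfohl}. It satisfies $\partial_tp_t^z=\xi_t^zp_t^z$ with
\[
\xi_t^z(x)=\frac{\tau_t'}{2\tau_t}\Big(\frac{\|x-tz\|^2}{\tau_t}-d\Big)+\frac{\langle z,x-tz\rangle}{\tau_t}.
\]
We identify measures with their densities. For a measure $\nu$ and a kernel $Q(\d y,x)$, we denote the total mass by $|\nu|$ and set $\nu Q\coloneqq\int Q(\cdot,x)\,\nu(\d x)$. Logarithms are natural.

A \emph{jump bridge} is a jointly measurable family of finite non-negative kernels $Q_t^z(\d y,x)$, with intensities $\lambda_t^z(x)\coloneqq Q_t^z(\R^d,x)$, such that for every $z$
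\begin{equation}\label{eq:kfe}
p_t^zQ_t^z-\lambda_t^zp_t^z=\partial_tp_t^z\quad\text{for a.e. }t,
\qquad
N(z)\coloneqq\int_0^1\!\!\int\lambda_t^zp_t^z\,\d x\,\d t<\infty .
\end{equation}
The first condition is the Kolmogorov forward equation (KFE). The associated process has marginals $p_t^z$ and makes $N(z)$ jumps on average, see Lemma \ref{lem:process}.

Given the memory, the increment is a random variable $Z$ with unknown law $P_Z$, and we assume $\E\|Z\|^2<\infty$. Let $Y_t$ have the conditional density $p_t^Z$ given $Z$, and let $\bar p_t$ be its unconditional density. Generator matching aims at the \emph{aggregated kernel}
\[
\bar Q_t(\cdot,x)\coloneqq\E\big[Q_t^Z(\cdot,x)\mid Y_t=x\big],
\]
which leads from $\bar p_0=\NN(0,\rho^2I_d)$ to $\bar p_1=P_Z*\NN(0,\rho^2I_d)$. Finally, we set
\[
D_t^{z,\pm}\coloneqq\max(0,\pm\xi_t^z)\,p_t^z,\qquad
\ell_t(z)\coloneqq|D_t^{z,+}|=|D_t^{z,-}|,\qquad
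L(z)\coloneqq\int_0^1\ell_t(z)\,\d t,
\]
and $J_t^z\coloneqq D_t^{z,+}/\ell_t(z)$. We have $L(z)\asymp\sqrt d+\|z\|$ with constants depending on $\eta,\rho$, see Lemma \ref{lem:moments}.

\begin{remark}\label{rem:old}
The KFE implies $\lambda_t^zp_t^z\ge D_t^{z,-}$, so every bridge satisfies $N(z)\ge L(z)$. The bridge $\max(0,-\xi_t^z(x))J_t^z$ of \cite{pfohl} attains equality. Since $J_t^z$ vanishes on an open set, it is not Gaussian. Replacing it by a Gaussian changes the inflow $p_t^zQ_t^z$ and leaves the outflow unchanged, so that \eqref{eq:kfe} fails.
\end{remark}

\section{Learning the Interpolating Jump Process}\label{sec:main}
We first explain which bridges are compatible with a finite-dimensional network output. Then we construct such bridges, derive their loss, and show that their number of jumps is optimal.

\subsection{Generators of Finite Rank}
A bridge has \emph{rank at most $r$} if, for every $(t,x)$, the measures $Q_t^z(\cdot,x)$, $z\in\R^d$, span a linear space of dimension at most $r$. This corresponds to a linear parametrization with $r$ outputs in the sense of \cite{gm}. We call a bridge \emph{Gaussian of order $r$} if
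\begin{equation}\label{eq:gauss}
Q_t^z(\cdot,x)=\sum_{k=1}^r\lambda_{t,k}^z(x)\,\KK_{t,k}(\cdot,x),\qquad
\KK_{t,k}(\cdot,x)=\NN\big(\mu_{t,k}(x),\Sigma_{t,k}(x)\big),
\end{equation}
where $\lambda^z_{t,k}\ge0$, and the means and the positive definite covariances do not depend on $z$. These restrictions are forced by the requirement that the model contains the aggregated kernel.

\begin{proposition}\label{prop:rank}
Fix a bridge and a point $(t,x)$. Let $\mathcal F$ be a family of finite measures which contains $\bar Q_t(\cdot,x)$ for every finitely supported $P_Z$.
\begin{enumerate}
\item If $\mathcal F$ consists of the sums of at most $r$ scaled Gaussians, then all $Q_t^z(\cdot,x)$ are non-negative combinations of the same $r$ Gaussians.
\item If $\mathcal F=\{\nu_\vartheta:\vartheta\in\Theta\subset\R^k\}$ and $\vartheta\mapsto\int f\,\d\nu_\vartheta$ is locally Lipschitz for all $f\in C_c^\infty(\R^d)$, then the $Q_t^z(\cdot,x)$ span a space of dimension at most $k+1$.
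\end{enumerate}
\end{proposition}

\subsection{Gaussian Bridges for Interpolation}
We begin with a single scaled Gaussian, which is the model class of \cite{pfohl}.

\begin{theorem}\label{th:one}
Let $d\ge1$ and $b>0$. Set $x_t^*\coloneqq(1+\tau_t/b^2)\,tz$, $\omega_t^2\coloneqq\tau_t(1+\tau_t/b^2)$ and
\[
h_t\coloneqq|\xi_t^z(x_t^*)|+\omega_t\|\nabla\xi_t^z(x_t^*)\|+\frac{\omega_t^2|\tau_t'|}{2\tau_t^2}.
\]
Then
\[
Q_t^z(\cdot,x)\coloneqq\Big(h_t\,e^{\|x-x_t^*\|^2/(2\omega_t^2)}-\xi_t^z(x)\Big)\,\NN\big(0,(\tau_t+b^2)I_d\big)
\]
is a Gaussian bridge of order one. With a constant $K=K(\eta,\rho,b)$, it satisfies
\[
N(z)\le K(d+\|z\|^2)(1+b^2/\rho^2)^{d/2}e^{\|z\|^2/(2b^2)}.
\]
\end{theorem}

A second component removes the exponential growth in both $d$ and $z$. We abbreviate
\[
\mathcal I(z)\coloneqq\frac d2\log\Big(1+\frac{\|z\|^2}{d\rho^2}\Big),\qquad
\Lambda(z)\coloneqq\log\Big(2+d+\frac{\|z\|^2}{\rho^2}\Big).
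\]

\begin{theorem}\label{th:many}
There is an absolute constant $c$ with the following property. For all $d\ge1$, $r\ge2$ and $\varepsilon>0$, there exists a Gaussian bridge of order $r$ with isotropic covariances such that
\[
N(z)\le L(z)+\frac{\mathcal I(z)+c\,(1+L(z))\Lambda(z)}{\log r}+\varepsilon(1+\|z\|^2)
\qquad\text{for all }z\in\R^d.
\]
\end{theorem}

This bridge does not depend on the data, and $\E N(Z)<\infty$ whenever $\E\|Z\|^2<\infty$. Its construction has two steps. First, we replace the jump distribution $J_t^z$ by one which depends on the current position and reveals little additional information about $z$. Then we split each of these jumps into a sequence of Gaussian jumps, whose indices spell a codeword for the destination.

\subsection{Loss Functions}
For a bridge of the form \eqref{eq:gauss}, the network only has to output a vector $\lambda\in[0,\infty)^r$. We record the index $k$ together with each jump and thus view the kernels as measures on $\{1,\dots,r\}\times\R^d$. We compare them by $\KL(p,q)=\int(p\log(p/q)-p+q)$. For $r=1$, this is the divergence used in \cite{pfohl}.

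\begin{proposition}\label{prop:loss}
Consider a Gaussian bridge of order $r$ with $\E N(Z)<\infty$. Then
\[
\KL\Big(\sum_k\lambda_{t,k}^z(x)\,\delta_k\otimes\KK_{t,k}(\cdot,x),\sum_k\lambda_k\,\delta_k\otimes\KK_{t,k}(\cdot,x)\Big)=F^z_{t,x}(\lambda)+{\rm const},
\]
where the constant does not depend on $\lambda$ and, with $0\log0=0$,
\[
F^z_{t,x}(\lambda)\coloneqq\sum_{k=1}^r\big(\lambda_k-\lambda_{t,k}^z(x)\log\lambda_k\big).
\]
For a.e.\ $(t,x)$, the function $\lambda\mapsto\E[F^Z_{t,x}(\lambda)\mid Y_t=x]$ has a unique minimizer $\bar\lambda_t(x)$, and $\sum_k\bar\lambda_{t,k}\KK_{t,k}=\bar Q_t$. The process with this kernel and initial law $\bar p_0$ has marginals $\bar p_t$ and makes $\E N(Z)$ jumps on average.
\end{proposition}

Thus, training with the loss $\E[F^Z_{t,Y_t}(\lambda_t^\theta(Y_t))]$, with $t$ uniform on $[0,1]$, requires no moments of a jump distribution, and the Gaussian parametrization causes no error.

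\subsection{Optimal Number of Jumps}
A bridge has to transfer information about $Z$ to its endpoint. Choosing one of $r$ components transfers at most $\log r$ nats. The next theorem shows that the decision whether to jump at all contributes little.

\begin{theorem}\label{th:lower}
Consider a bridge of rank at most $r$ and set $\bar N\coloneqq\E N(Z)$.
\begin{enumerate}
\item Let $v_t\coloneqq\big(\frac{d\,(\tau_t')^2}{2\tau_t^2}+\frac{\E\|Z\|^2}{\tau_t}\big)^{1/2}$ and $V\coloneqq\int_0^1v_t\,\d t$. If $\bar N<\infty$, then the mutual information satisfies
\[
I(Z;Y_1)\le\bar N\log r+V\big(2+\log(1+\bar N/V)\big).
\]
\item Let $r=1$, $s>0$, and let $Z$ be uniform on $\{-s,s\}^d$. There are $c_0,d_0>0$, depending only on $\eta,\rho,s$, such that $\bar N\ge e^{c_0d}$ for $d\ge d_0$.
\end{enumerate}
\end{theorem}

Now fix $s>0$ and define
\[
\mathsf N_r\coloneqq\inf_Q\sup_{\|z\|\le s\sqrt d}N(z),\qquad
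L_d\coloneqq\sup_{\|z\|\le s\sqrt d}L(z)\asymp\sqrt d,\qquad
C_d\coloneqq\frac d2\log\Big(1+\frac{s^2}{\rho^2}\Big),
\]
where the infimum runs over the Gaussian bridges of order $r$. Here $L_d$ is the cost of the unconstrained bridge in Remark \ref{rem:old}, and $C_d$ is the capacity of $d$ uses of a Gaussian channel with power $s^2$ and noise variance $\rho^2$.

\begin{theorem}[Optimal number of jumps]\label{th:main}
There is a constant $K=K(\eta,\rho,s)$ such that:
\begin{enumerate}
\item For $d\ge K$, we have $e^{d/K}\le\mathsf N_1\le e^{Kd}$.
\item For all $r\ge2$ and $d\ge2$, we have
\[
\max\Big\{L_d,\ \frac{C_d-K\sqrt d\log d}{\log r}\Big\}\le\mathsf N_r\le L_d+\frac{C_d+K\sqrt d\log d}{\log r}.
\]
\end{enumerate}
The same bounds hold if the infimum runs over all bridges of rank at most $r$.
\end{theorem}

This gives \eqref{eq:intro}, and also $\mathsf N_r\sim L_d$ if $\log r/\sqrt d\to\infty$. Together with Proposition \ref{prop:rank}, it shows what richer families can achieve. If a regular family with polynomially many parameters contains the aggregated kernels, then $\Omega(d/\log d)$ jumps are needed. To retain the $O(\sqrt d)$ jumps of the bridge in \cite{pfohl}, $e^{\Theta(\sqrt d)}$ parameters are necessary and sufficient.

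\begin{remark}[Factorized bridges]\label{rem:fact}
Apply Theorem \ref{th:one} to each coordinate and add the generators, as in \cite{gm} and \cite[Remark 3.7]{pfohl}. By the product rule, this gives an explicit bridge of rank at most $d$ with $N(z)\le K\sum_i(1+z_i^2)e^{z_i^2/(2b^2)}$. Proposition \ref{prop:loss} holds for it with the same proof. On $\{-s,s\}^d$, one scaled Gaussian per coordinate is therefore exact with $O(d)$ jumps, whereas one scaled Gaussian on $\R^d$ needs $e^{\Theta(d)}$.
\end{remark}

\section{Learning Irregular Time Series}
Let $X$ be a square integrable process, not necessarily Markov, and fix times $t_0<\dots<t_n$. On $[t_j,t_{j+1}]$ we use the bridge of Theorem \ref{th:many}, with time rescaled and $\eta^2$ replaced by $\eta^2(t_{j+1}-t_j)$. Set $\tilde X_j\coloneqq X_{t_j}+\rho\,\epsilon_j$, where the $\epsilon_j$ are i.i.d.\ standard normal and independent of $X$. We train with $x_0=\tilde X_j$, $x_1=X_{t_{j+1}}$ and the memory $(\tilde X_0,\dots,\tilde X_j)$. For generation, we draw $\hat X_0\sim P_{\tilde X_0}$. We start the $j$-th process from $\NN(\hat X_j,\rho^2I_d)$ with memory $(\hat X_0,\dots,\hat X_j)$, and call its endpoint $\hat X_{j+1}$.

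\begin{corollary}\label{cor:series}
For any $r\ge2$ and $d\geq1$, the minimizers from Proposition \ref{prop:loss} generate a vector $(\hat X_0,\dots,\hat X_n)$ with the law of $(\tilde X_0,\dots,\tilde X_n)$. In particular,
\[
W_2^2\big(P_{X_{t_0},\dots,X_{t_n}},P_{\hat X_0,\dots,\hat X_n}\big)\le(n+1)d\rho^2 .
\]
\end{corollary}

\section{Conclusions}
We showed that scaled Gaussians parametrize jump generators exactly in every dimension, provided that the bridge is chosen accordingly. The optimal number of jumps falls from exponential to linear in $d$ when a second component is added. It then decreases like $1/\log r$ until it reaches the total variation length of the path.

The bridges of Theorem \ref{th:one} and Remark \ref{rem:fact} are given by elementary formulas. Those of Theorem \ref{th:many} have discontinuous means and very large intensities on small sets. They identify the optimum, but we do not propose them for numerical use. It remains open whether regular bridges attain the same constant, what the exact constant is for $\log r\asymp\sqrt d$, and how the lower bounds change if the KFE holds only approximately.

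\appendix
\section{Proofs of the Basic Results}\label{app:basic}
We drop the indices $t,z$ when they are fixed. The letter $c$ denotes absolute constants which may change from line to line.

\begin{lemma}\label{lem:process}
Let $p_t$ be positive probability densities such that $t\mapsto p_t(x)$ is $C^1$ on $[0,1]$ for every $x$. Suppose that $p_t$ and $Q_t$ satisfy \eqref{eq:kfe}. Then the jump process with kernels $Q_t$ and initial law $p_0$ does not explode, has marginals $p_t$, and makes $N$ jumps on average.
\end{lemma}
\begin{proof}
Since $\min_tp_t(x)>0$, the integral $A_{u,t}(x)\coloneqq\int_u^t\lambda_v(x)\,\d v$ is finite for a.e.\ $x$. We make the other states absorbing, which does not affect the KFE. Variation of constants gives
\[
p_t=e^{-A_{0,t}}p_0+\int_0^te^{-A_{u,t}}\,(p_uQ_u)\,\d u .
\]
Let $p_t^{(n)}$ be the law of the process at time $t$, restricted to the event that fewer than $n$ jumps have occurred. Then $p^{(0)}=0$, and the same identity holds with $p^{(n+1)}$ on the left and $p^{(n)}$ under the integral. By induction, $p_t^{(n)}\le p_t$. The number of jumps, truncated at $n$, therefore has mean $\int_0^1\int\lambda_t\,\d p_t^{(n)}\,\d t\le N$. Hence there is no explosion, and $\lim_np_t^{(n)}$ is a probability measure below $p_t$. It must equal $p_t$, and monotone convergence gives the number of jumps.
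\end{proof}

\begin{lemma}\label{lem:moments}
We have $v_t(z)^2\coloneqq\int(\xi_t^z)^2p_t^z=\frac{d\,(\tau_t')^2}{2\tau_t^2}+\frac{\|z\|^2}{\tau_t}$ and $2\ell_t(z)\le v_t(z)\le18\ell_t(z)$. If $\ell_t(z)>0$, then for measurable $g\ge1$,
\begin{equation}\label{eq:change}
\KL(J,p)\le6,\qquad \E_J\log g\le6+\log\E_pg .
\end{equation}
\end{lemma}
\begin{proof}
The two summands of $\xi$ are centered and uncorrelated under $p$, which gives $v_t(z)$. Moreover, $2\ell=\|\xi\|_1\le\|\xi\|_2$, with norms in $L^q(p)$. Polynomials of degree at most two in Gaussian variables satisfy $\|\xi\|_4\le3\|\xi\|_2$ \cite[Chapter 5]{janson}. Together with H\"older's inequality $\|\xi\|_2^3\le\|\xi\|_1\|\xi\|_4^2$, this gives $\|\xi\|_2\le9\|\xi\|_1$. By Jensen's inequality, $\KL(J,p)\le\log(\|\xi\|_2^2/\ell^2)\le\log324<6$ and $\E_J\log(gp/J)\le\log\E_pg$.
\end{proof}

In particular, $\ell_t(z)=0$ only for $(t,z)=(1/2,0)$. We ignore this point below.

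\begin{proof}[Proof of Proposition \ref{prop:rank}]
Since $p_t^z(x)>0$, the family $\mathcal F$ contains all finite convex combinations of the $Q_t^z(\cdot,x)$.

i) Distinct Gaussian densities are linearly independent \cite{yakowitz}. If $r+1$ distinct components occurred among the $Q_t^z(\cdot,x)$, some convex combination would contain all of them and could not belong to $\mathcal F$.

ii) Suppose that $k+2$ of the measures are linearly independent, and choose dual functions $f_1,\dots,f_{k+2}\in C_c^\infty$. Then the image of $\vartheta\mapsto(\int f_i\,\d\nu_\vartheta)_i$ contains a simplex of dimension $k+1$. This is impossible, as locally Lipschitz maps do not increase the Hausdorff dimension.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
The quadratic polynomial $\xi$ has Hessian $(\tau_t'/\tau_t^2)I_d$. Expanding it at $x_t^*$ and setting $u=\|x-x_t^*\|/\omega_t$, we get $|\xi(x)|\le h_t\max(1,u,u^2)\le h_te^{u^2/2}$. So the intensity is non-negative. Let $G$ be the density of $\NN(0,(\tau_t+b^2)I_d)$. Completing the square yields
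\[
p(x)\,e^{u^2/2}=M_tG(x),\qquad M_t\coloneqq(1+b^2/\tau_t)^{d/2}e^{t^2\|z\|^2/(2b^2)} .
\]
Thus $\lambda p=h_tM_tG-\partial_tp$ has mass $h_tM_t$, and $pQ=h_tM_tG$. This proves the KFE and $N(z)=\int_0^1h_tM_t\,\d t$. Finally, $h_t\le K(d+\|z\|^2)$ and $\tau_t\ge\rho^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:loss}]
We follow the marginalization argument of \cite{gm}. On $\{k\}\times\R^d$, the density ratio is the constant $\lambda_{t,k}^z(x)/\lambda_k$, which gives the formula for $\KL$. The numbers $\bar\lambda_{t,k}(x)\coloneqq\E[\lambda_{t,k}^Z(x)\mid Y_t=x]$ are finite for a.e.\ $(t,x)$, and we set them to zero elsewhere. The conditional loss equals $\sum_k(\lambda_k-\bar\lambda_{t,k}(x)\log\lambda_k)$, so its unique minimizer is $\bar\lambda_t(x)$. As $\KK_{t,k}$ does not depend on $z$, we have $\bar Q_t=\sum_k\bar\lambda_{t,k}\KK_{t,k}$. Since $|\partial_tp_t^z(x)|/(1+\|z\|)$ is bounded, $\bar p_t(x)$ is $C^1$ in $t$. Integrating \eqref{eq:kfe} against $P_Z$ gives the same conditions for $\bar p_t$ and $\bar Q_t$, and Lemma \ref{lem:process} applies.
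\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:series}]
For almost every memory, the increment $X_{t_{j+1}}-\tilde X_j$ has a finite conditional second moment. By Proposition \ref{prop:loss}, the generated transition is $P_{X_{t_{j+1}}|\tilde X_0,\dots,\tilde X_j}*\NN(0,\rho^2I_d)=P_{\tilde X_{j+1}|\tilde X_0,\dots,\tilde X_j}$. Induction gives the joint law, and the coupling $(X_{t_j},\tilde X_j)_j$ gives the bound.
\end{proof}

\section{Proof of Theorem \ref{th:many}}\label{app:upper}

\subsection{A Jump Distribution with Small Information Cost}
We move $D^-$ to $D^+$ by a kernel which is close, in relative entropy, to a kernel that does not depend on $z$.

\begin{lemma}\label{lem:transport}
There are Markov kernels $S_t$ and $W_t^z$ with $D_t^{z,-}W_t^z=D_t^{z,+}$ such that
\[
\kappa_t(z)\coloneqq\int\KL\big(W_t^z(\cdot,x),S_t(\cdot,x)\big)D_t^{z,-}(x)\,\d x
\]
is bounded on bounded sets of $(t,z)$ and satisfies
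\[
\int_0^1\kappa_t(z)\,\d t\le\mathcal I(z)+\tfrac12+cL(z)\Lambda(z).
\]
\end{lemma}

\begin{proof}
Set $R(y)\coloneqq\|y\|/\sqrt{\tau_t}$ and $a_t\coloneqq t\|z\|/\sqrt{\tau_t}$. Since
\begin{equation}\label{eq:snr}
\big(t^2/\tau_t\big)'=(\eta^2t^2+2\rho^2t)/\tau_t^2>0\qquad\text{for }t>0,
\end{equation}
the function $a_t$ is non-decreasing, with $a_1=\|z\|/\rho$.

For $d\le3$, take $W(\cdot,x)=J$ and let $S(\cdot,x)$ have a density proportional to $(1+R^2)^{-2}$. Then $p/S\le c(1+R^2)^2$ and $\E_pR^2=d+a_t^2$, so \eqref{eq:change} gives $\kappa_t\le c\ell_t\Lambda$. From now on, let $d\ge4$.

\emph{Step 1: Coordinates.} Let $e=z/\|z\|$, or any unit vector if $z=0$. Define
\[
u(y)\coloneqq\frac{\langle y,e\rangle}{\|y\|},\qquad
\psi(u)\coloneqq-\frac{d-3}2\log(1-u^2),\qquad
n(y)\coloneqq\lfloor\psi(u(y))\rfloor .
\]
Under $p_t$, the variables $\alpha\coloneqq Ru$ and $\beta\coloneqq R\sqrt{1-u^2}$ are independent, with $\alpha\sim\NN(a_t,1)$ and $\beta^2\sim\chi^2_{d-1}$. We have
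\[
\psi=\frac{d-3}2\log(1+\alpha^2/\beta^2)=(d-3)\log(R/\beta).
\]
Using Jensen's inequality, $\E\beta^{-2}=1/(d-3)$, and the monotonicity of $m\mapsto m\log(1+A/m)$ for $A\geq0$, we obtain
\begin{equation}\label{eq:potential}
\int n\,p_1\,\d y\le\frac{d-3}2\log\Big(1+\frac{1+a_1^2}{d-3}\Big)\le\frac d2\log\Big(1+\frac{1+a_1^2}{d}\Big)\le\mathcal I(z)+\frac12 .
\end{equation}
The law of $|\alpha|$ is stochastically non-decreasing in $t$, hence so is that of $n$. Differentiation in $t$ gives $D^+(n\ge j)\ge D^-(n\ge j)$ for all $j$. Let $\Gamma^\pm$ be the law of $n$ under $D^\pm/\ell$. Then the quantile coupling $\Gamma(n,n')$ of $\Gamma^-$ and $\Gamma^+$ is supported on $\{n\le n'\}$.

\emph{Step 2: The kernel $S$.} We use a uniform point on a random great circle, as in geodesic slice sampling \cite{habeck}. For $x\ne0$, let $S(\cdot,x)$ be the law of
\[
y=\sqrt{\tau_t}\,R\,\Big(\frac{x}{\|x\|}\cos\phi+\zeta\sin\phi\Big).
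\]
Here $R,\phi,\zeta$ are independent, $R$ has density $(1+R)^{-2}$ on $(0,\infty)$, $\phi$ is uniform on $[0,2\pi)$, and $\zeta$ is uniform on the unit sphere of $x^\perp$. This kernel does not depend on $z$ and commutes with orthogonal maps.

Write $u=u(x)$ and $u'=u(y)=u\cos\phi+\langle\zeta,e\rangle\sin\phi$. Given $\zeta$, the variable $u'$ has the density $\pi^{-1}(A^2-u'^2)^{-1/2}$ on $(-A,A)$, where $A^2=u^2+\langle\zeta,e\rangle^2\in[u^2,1]$. Its density $k(u'|u)$ given $x$ depends only on $u$, and is therefore at least $1/\pi$ for $|u'|<|u|$.

If $x/\|x\|$ is uniform on the sphere, the law of $(x/\|x\|,y/\|y\|)$ is orthogonally invariant. It is then determined by the law of the inner product, and hence symmetric. In this case $u$ has a density proportional to $e^{-\psi(u)}$, so that $e^{-\psi(u)}k(u'|u)=e^{-\psi(u')}k(u|u')$ a.e. Combining the two observations gives
\begin{equation}\label{eq:circle}
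k(u'|u)\ge\pi^{-1}\exp\big(-\max(0,\psi(u')-\psi(u))\big)\qquad\text{for a.e. }(u,u').
\end{equation}

\emph{Step 3: The kernel $W$.} Let $f^+$ and $f$ be the densities of $(R,u)$ under $J$ and $p$, respectively. With $n=n(x)$, $n'=n(y)$ and $R=R(y)$, define for $D^-$-a.e.\ $x$
\[
W(\d y,x)\coloneqq\frac{\Gamma(n,n')}{\Gamma^-(n)\Gamma^+(n')}\,\frac{f^+(R,u')}{(1+R)^{-2}k(u'|u)}\,S(\d y,x),
\]
where $0/0=0$. For the remaining $x$, set $W=S$. Under $W(\cdot,x)$, the pair $(R,u')$ has the density $f^+\,\Gamma(n,n')/(\Gamma^-(n)\Gamma^+(n'))$. This integrates to one, and its average over $x\sim D^-/\ell$ is $f^+$. Both $D^-W$ and $D^+$ are invariant under the orthogonal maps fixing $e$, and the orbits of this group are the level sets of $(R,u)$. Hence $D^-W=D^+$.

\emph{Step 4: The cost.} Let $x\sim D^-/\ell$ and $y\sim W(\cdot,x)$, so that $y\sim J$ and $(n,n')\sim\Gamma$. From \eqref{eq:circle}, $n\le n'$ and $\Gamma(n,n')\le\Gamma^-(n)$, we get
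\begin{equation}\label{eq:cost}
\kappa_t/\ell_t\le\E[n'-n]+1+\log\pi+\E_J\big[-\log\Gamma^+(n')+\log f^++2\log(1+R)\big].
\end{equation}
Comparison of $\Gamma^+$ with the probability weights $1/((j+1)(j+2))$ yields
\[
\E_J[-\log\Gamma^+(n')]\le2\E_J\log(2+\psi)\le2\E_J\log(dR/\beta).
\]
By data processing and \eqref{eq:change}, we have $\E_J\log f^+\le6+\E_J\log f$. The density of $(\alpha,\beta)$ under $p$ is bounded by an absolute constant, by Stirling's formula. Since $\d\alpha\,\d\beta=(R^2/\beta)\,\d R\,\d u$, it follows that $f\le cR^2/\beta$. The last expectation in \eqref{eq:cost} is therefore at most
\[
c+2\log d+3\E_J\log g,\qquad g\coloneqq(1+R)^2/\beta\ge R/\beta\geq1.
\]
Moreover, $\E_pg\le2\E_p[(1+\alpha^2+\beta^2)/\beta]\le2(2+a_t^2)+2\sqrt d$. Hence $\E_J\log g\le c\Lambda$ by \eqref{eq:change}, and
\[
\kappa_t\le\int n\,\partial_tp_t\,\d y+c\ell_t\Lambda .
\]
We also have $\E n\le\E n'\le d\,\E_J\log g\le cd\Lambda$. This proves the boundedness of $\kappa_t$ and justifies Fubini's theorem. Integrating in $t$ and using \eqref{eq:potential} completes the proof.
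\end{proof}

\subsection{Realization by Gaussian Jumps}
We need the following known form of channel simulation \cite{harsha,li}, for which we include a short proof.

\begin{lemma}\label{lem:select}
Let $W,S$ be probability measures on a countable set with $\kappa\coloneqq\KL(W,S)<\infty$, and let $y_1,y_2,\dots$ be i.i.d.\ with law $S$. Using additional randomness, one can choose an index $j^*$ with $y_{j^*}\sim W$ and $\E\log j^*\le\kappa+\log(3+\kappa)+3$.
\end{lemma}
\begin{proof}
Assign to $y$ the level $\lceil\max(0,\log(W(y)/S(y)))\rceil$, and let $w_i$ be the $W$-probability of level $i$. Draw $i\sim w$. The conditional law of $W$ on this level is at most $e^iS/w_i$. Rejection sampling produces a sample from it at an index with mean $e^i/w_i$. Thus $\E\log j^*\le\E i+H(w)\le\E i+1+\log(1+\E i)$, because geometric laws maximize the entropy for a given mean. Finally, $W\log(S/W)\le S$ implies $\E i\le\kappa+2$.
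\end{proof}

\begin{proof}[Proof of Theorem \ref{th:many}]
Let $G_m\coloneqq\NN(m,2\max_t\tau_t\,I_d)$ for $m\in\Z^d$. In this proof, $K$ depends only on $d,\eta,\rho$. We use parameters $R_0,\sigma,h,M,\delta$, which will be fixed in this order and independently of $(t,z)$.

\emph{Step 1: Codewords.} Set $l_j\coloneqq\lceil\log(4j(1+\log j)^2)/\log r\rceil$ for $j\ge1$. Then $r^{-1}+\sum_jr^{-l_j}\le1$. By Kraft's inequality \cite{cover}, there is a prefix code over $\{1,\dots,r\}$ consisting of the one-letter word $2$ and words $\mathsf a_j$ of length $l_j$. For the index in Lemma \ref{lem:select}, Jensen's inequality gives
\begin{equation}\label{eq:length}
\E\,l_{j^*}\le1+\Phi(\kappa)/\log r,\qquad\Phi(\kappa)\coloneqq\kappa+3\log(1+\kappa)+c .
\end{equation}
Next, take a binary prefix code for $\Z^d$ with lengths $O(d\log(2+\|m\|))$. Substitute $12$ for $0$ and $22$ for $1$, and prepend the letter $2$. The resulting words $\mathsf b_m$ have length $|\mathsf b_m|\le K\log(2+\|m\|)$ and do not contain $11$. Our \emph{codewords} are $\mathsf a_1,\dots,\mathsf a_M$ and all $\mathsf b_m$. They form a prefix code. A \emph{stem} is a nonempty proper prefix of a codeword.

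\emph{Step 2: The Gaussian components.} Partition $\R^d$ into cubes $A$ of side $h$. For a measure $\nu$, let $[\nu]$ be its image under rounding to the cube centers. Let $S_A$ and $W_A$ be the averages of $[S_t(\cdot,x)]$ and $[W_t^z(\cdot,x)]$ over a uniform $x\in A$. By cutting each cube into countably many slabs, we assign to every $x$ a list $\mathbf y_t(x)$ of $M$ centers, such that $\mathbf y_t(x)\sim S_A^{\otimes M}$ if $x$ is uniform on $A$. These lists do not depend on $z$.

For each of the countably many pairs of a list $\mathbf y=(y_1,\dots,y_M)$ and a stem $w$, choose a ball $B_{\mathbf y,w}$. We take the balls disjoint, with a union $\MM$ of volume at most $\delta$. A point $x\in B_{\mathbf y,w}$ has the label $(\mathbf y,w)$. A point $x\notin\MM$ has the label $(\mathbf y_t(x),\emptyset)$. For $x$ with label $(\mathbf y,w)$ and a letter $k$, we define $\KK_{t,k}(\cdot,x)$ according to the word $wk$:
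\begin{itemize}
\item If $wk$ is a stem, it is an isotropic Gaussian with mass at least $1-\delta2^{-|wk|}$ in $B_{\mathbf y,wk}$. Landing outside this ball is called a \emph{miss}.
\item If $wk=\mathsf a_j$ with $j\le M$, it is $\NN(y_j,\sigma^2I_d)$.
\item If $wk=\mathsf b_m$, it is $G_m$. In all other cases it is $G_0$.
\end{itemize}
These kernels do not depend on $z$. Along any one word, a miss has probability at most $\delta$.

\emph{Step 3: From strategies to intensities.} Fix $(t,z)$. A \emph{strategy} controls a particle in discrete steps. Depending on its history and on additional randomness, it either stops, or chooses a letter $k$ and moves according to $\KK_{t,k}$. Start it from a finite absolutely continuous measure $\nu$, and let $g_k(B)$ be the expected number of uses of $k$ from a point of $B$, integrated against $\nu$. The occupation measures $g_k$ are absolutely continuous. We call $\sum_k|g_k|$ the \emph{cost}. If it is finite and $\nu'$ is the distribution at stopping, then telescoping gives
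\begin{equation}\label{eq:flux}
\sum_k(g_k\KK_{t,k}-g_k)=\nu'-\nu .
\end{equation}
We will add at most two such identities so that the right-hand side is $D^+-D^-=\partial_tp$. The total occupation densities then define intensities $\lambda_{t,k}^z\coloneqq g_k/p_t^z$ which satisfy the KFE, and $N(z)$ is the time integral of the cost. All choices below are Borel in $(t,z)$, so the densities have jointly measurable versions.

\emph{Step 4: Restarting.} For $m\in\Z^d$, consider the following strategy. Choose the letter $1$ as long as the particle is in $\MM$, and then spell $\mathsf b_m$. If a miss occurs while spelling, begin again. Otherwise stop after the last letter. This moves every $\nu$ to $|\nu|G_m$.

Let $n_0\coloneqq2+l_M$. After appending at most $n_0$ letters $1$, any stem ceases to be a stem. The jump made at that moment has a density bounded independently of $\delta$. For small $\delta$, the particle therefore leaves $\MM$ within $n_0$ steps with probability at least $1/2$, wherever it starts. The mean exit time is at most $2n_0$. Each attempt to spell $\mathsf b_m$ fails with probability at most $\delta$. Hence, for small $\delta$, the cost is at most
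\begin{equation}\label{eq:restart}
2n_0\nu(\MM)+\frac{|\mathsf b_m|+2n_0\delta}{1-\delta}\,|\nu|\le2n_0\nu(\MM)+3|\mathsf b_m||\nu| .
\end{equation}

\emph{Step 5: The case $\|z\|>R_0$.} Let $m$ be the coordinatewise integer part of $tz$. Since $|\xi(x)|\le K(1+\|z\|)(1+\|x-tz\|^2)$, we have $|\partial_tp|\le\gamma G_m$ with $\gamma\coloneqq K(1+\|z\|)$, after increasing $K$. Restart at $m$ from $\nu\coloneqq\gamma G_m-\partial_tp$, which satisfies $0\le\nu\le2\gamma G_m$ and $|\nu|=\gamma$. The right-hand side of \eqref{eq:flux} is then $\partial_tp$. As $\nu(\MM)\le2\gamma\|G_0\|_\infty\delta$, the cost is at most $4\gamma|\mathsf b_m|$ for small $\delta$, uniformly in $(t,z)$. This is of order $(1+\|z\|)\log(2+\|z\|)$, with a constant independent of all five parameters. We fix $R_0$ such that it is at most $\varepsilon\|z\|^2$ for $\|z\|>R_0$.

\emph{Step 6: The case $\|z\|\le R_0$.} Here $K'$ may also depend on $R_0$. The functions $D^\pm$ are uniformly Lipschitz, and $D^\pm/G_0$ is bounded and tends to zero at infinity, uniformly in $(t,z)$. On each cube $A$, set $\underline D\coloneqq\inf_AD^-$. Then $\|D^--\underline D\|_{L^1}\to0$ uniformly as $h\to0$. Write $\underline D(A)$ for the mass of $\underline D$ on $A$. Joint convexity of $\KL$ and data processing yield
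\begin{equation}\label{eq:discrete}
\sum_A\underline D(A)\KL(W_A,S_A)\le\kappa_t,\qquad\text{while}\qquad\sum_A\underline D(A)W_A=[\underline DW]\le[D^+].
\end{equation}

Start from $D^-$, and declare a particle at $x$ active with probability $\underline D(x)/D^-(x)$. Active particles are uniform within each cube $A$. Extend their list $\mathbf y_t(x)$ by independent draws to an i.i.d.\ sequence with law $S_A$, and choose $j^*$ with $y_{j^*}\sim W_A$ by Lemma \ref{lem:select}. If the particle is active, $x\notin\MM$ and $j^*\le M$, we spell $\mathsf a_{j^*}$, and stop at the first miss or after the last letter. All other particles stop at once. Since $\Phi$ is positive, increasing and concave, \eqref{eq:length} and \eqref{eq:discrete} bound the cost by
\begin{equation}\label{eq:maincost}
\ell_t+\ell_t\,\Phi(\kappa_t/\ell_t)/\log r .
\end{equation}

Let $\nu_1$ be the distribution at stopping. Let $\mu$ be the distribution of $y_{j^*}$, restricted to the particles that complete their word. Then $\mu\le[D^+]$ by \eqref{eq:discrete}. Markov's inequality for $\log j^*$ and the boundedness of $\kappa_t$ give
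\[
\vartheta\coloneqq\ell_t-|\mu|\le\|D^--\underline D\|_{L^1}+K'\delta+K'/\log M .
\]
With $\varphi_\sigma$ the density of $\NN(0,\sigma^2I_d)$, we obtain
\[
\nu_1\ge\mu*\varphi_\sigma\ge[D^+]*\varphi_\sigma-\vartheta\|\varphi_\sigma\|_\infty\ge D^+-K'\big(\sigma+h\sigma^{-d-1}+\vartheta\sigma^{-d}\big).
\]
The last step uses the Lipschitz continuity of $\varphi_\sigma$ and of $D^+$. Put $\varepsilon'\coloneqq\varepsilon/(4|\mathsf b_0|)$. Outside a fixed ball we have $D^+\le\varepsilon'G_0$, and inside this ball $G_0$ is bounded away from zero. We can therefore choose $\sigma$, and then $h$ and $M$, such that for all small $\delta$
\[
\nu\coloneqq\nu_1-D^++\varepsilon'G_0\ge0 .
\]
This measure has mass $\varepsilon'$. Restarting it at $m=0$ gives \eqref{eq:flux} with right-hand side $D^+-\nu_1$. The first strategy contributes $\nu_1-D^-$, so the sum is exactly $D^+-D^-$.

The measure $\nu_1$ consists of particles that never moved, particles that missed, and particles that completed their word. Hence $\nu(\MM)\le\nu_1(\MM)+\varepsilon'G_0(\MM)\le K'(1+\sigma^{-d}+\varepsilon')\delta$. Since $n_0$ does not depend on $\delta$, the cost \eqref{eq:restart} of the restart is at most $\varepsilon$ for small $\delta$. We now fix such a $\delta$.

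\emph{Step 7: Integration in time.} Let $\bar\kappa\coloneqq\int_0^1\kappa_t\,\d t$. For $\|z\|\le R_0$, \eqref{eq:maincost} and Jensen's inequality give
\[
N(z)\le L+\frac{\bar\kappa+3L\log(1+\bar\kappa/L)+cL}{\log r}+\varepsilon .
\]
By Lemma \ref{lem:transport} and $\mathcal I(z)\le\|z\|^2/(2\rho^2)$, we have
\[
L\log(1+\bar\kappa/L)\le(1+L)\log\Big(1+\frac{\bar\kappa}{1+L}\Big)\le c(1+L)\Lambda .
\]
Inserting the bound for $\bar\kappa$ once more and combining with Step 5 proves the theorem.
\end{proof}

\section{Proofs of Theorems \ref{th:lower} and \ref{th:main}}\label{app:lower}
We write $n_t\coloneqq\E\lambda_t^Z(Y_t)$ and $\bar\ell_t\coloneqq\E\ell_t(Z)$, and we may assume $\bar N=\int_0^1n_t\,\d t<\infty$. For a.e.\ $t$, the KFE holds for $P_Z$-a.e.\ $z$, and $0<\bar\ell_t\le n_t<\infty$. We only consider such $t$. Note also that $\bar\ell_t\le v_t$.

\begin{proof}[Proof of Theorem \ref{th:lower} i)]
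Let $U=U(Z)$ take finitely many values, say $m$. Multiply each of
\[
p_t^z,\qquad D_t^{z,\pm},\qquad\lambda_t^zp_t^z,\qquad p_t^zQ_t^z
\]
by $P_Z(\d z)$ and take the image under $(z,x)\mapsto(U(z),x)$. Call the resulting measures $P_t$, $\bar D^\pm$, $F^-$ and $F^+$. The KFE gives $F^++\bar D^-=F^-+\bar D^+$, where $|F^\pm|=n_t$ and $|\bar D^\pm|=\bar\ell_t$. For a finite measure $\mu$ on these pairs, let $\mathcal H(\mu)\in[0,|\mu|\log m]$ be $|\mu|$ times the conditional entropy of the first coordinate given the second under $\mu/|\mu|$.

\emph{Step 1: Information carried by a jump.} Let $(Z,X,Y)$ have the law $P_Z(\d z)p_t^z(x)\,\d x\,Q_t^z(\d y,x)/n_t$. Then
\[
\mathcal H(F^-)-\mathcal H(F^+)=n_t\big(H(U|X)-H(U|Y)\big)\le n_tI(U;Y|X).
\]
For fixed $x$, the conditional laws $\mu_u$ of $Y$ given $U=u$, $X=x$ span a space of dimension $r'\le r$. Among them, choose a basis whose determinant has the largest absolute value. By Cramer's rule, every $\mu_u$ has coefficients in $[-1,1]$ in this basis. Thus $\mu_u\le r'\mu_*$, where $\mu_*$ is the average of the basis. It follows that $I(U;Y|X=x)\le\max_u\KL(\mu_u,\mu_*)\le\log r$, and
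\begin{equation}\label{eq:capacity}
\mathcal H(F^-)-\mathcal H(F^+)\le n_t\log r .
\end{equation}

\emph{Step 2: Entropy balance.} Conditioning on a binary variable decreases a conditional entropy, and does so by at most the entropy of that variable. Therefore
\begin{align*}
\mathcal H(F^+)+\mathcal H(\bar D^-)&\le\mathcal H(F^++\bar D^-)=\mathcal H(F^-+\bar D^+)\\
&\le\mathcal H(F^-)+\mathcal H(\bar D^+)+n_t\log(1+\bar\ell_t/n_t)+\bar\ell_t\log(1+n_t/\bar\ell_t).
\end{align*}
With \eqref{eq:capacity} and $\bar\ell_t\le v_t$, this gives
\begin{equation}\label{eq:balance}
\mathcal H(\bar D^-)-\mathcal H(\bar D^+)\le n_t\log r+v_t+v_t\log(1+n_t/v_t).
\end{equation}

\emph{Step 3: Growth of the mutual information.} Let $P_t(u|x)$ be the conditional probability under $P_t$, and set $i_t\coloneqq\int\log P_t(u|x)\,\d(\bar D^+-\bar D^-)$. The Cauchy--Schwarz inequality and $q\log^2q\le1$ on $[0,1]$ give $\int|\log P_t(u|x)|\,\d(\bar D^++\bar D^-)\le v_t\sqrt m$. For each $x$, the time derivative of $\sum_uP_t(u,x)\log P_t(u|x)$ equals $\sum_u\partial_tP_t(u,x)\log P_t(u|x)$. As $Y_0$ is independent of $Z$, Fubini's theorem yields
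\[
I(U;Y_1)=\mathcal H(P_0)-\mathcal H(P_1)=\int_0^1i_t\,\d t.
\]
By the chain rule for relative entropy, data processing and Jensen's inequality,
\[
0\le-\int\log P_t(u|x)\,\d\bar D^\pm-\mathcal H(\bar D^\pm)\le\bar\ell_t\KL(\bar D^\pm/\bar\ell_t,P_t)\le\bar\ell_t\log(v_t^2/\bar\ell_t^{\,2})\le v_t .
\]
Hence $i_t\le\mathcal H(\bar D^-)-\mathcal H(\bar D^+)+v_t$. We insert \eqref{eq:balance}, integrate in $t$, and apply Jensen's inequality with the weight $v_t/V$. This proves the bound for $I(U;Y_1)$. The supremum over all finite-valued $U$ is $I(Z;Y_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower} ii)]
Fix $t\in(0,1/2)$. All measures in this proof live on pairs $(z,x)$, and kernels act on $x$. Let $P$ be the law of $(Z,Y_t)$, and set $D^\pm\coloneqq\max(0,\pm\xi)P$ and $g\coloneqq\lambda P$. As the rank is one, $Q_t^z(\cdot,x)=\lambda_t^z(x)\KK(\cdot,x)$ with a Markov kernel $\KK$ that does not depend on $z$. Define $\iota(z,x)\coloneqq\log(p_t^z(x)/\bar p_t(x))$. Under $P$, the pair $(\iota,\xi)$ is a sum of $d$ i.i.d.\ pairs $(\iota_i,\xi_i)$, whose moment generating function is finite near zero. Since $\tau_t'>0$, we have $\xi_i\ge-B$ for some $B>0$ independent of $d$.

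\emph{Step 1: A stopping representation.} We write $D^+$ as the distribution of a stopped $\KK$-chain, in the manner of \cite{rost}. Set $f\coloneqq g+D^+$, $\theta\coloneqq\d g/\d f\in[0,1]$ and $T\mu\coloneqq(\theta\mu)\KK$. The KFE reads $f=D^-+Tf$. Thus $\sum_{j\ge0}T^jD^-\le f$. Since $|f|\le2n_t$ and the masses $|T^jD^-|$ do not increase, we have $|T^mD^-|\le2n_t/m$. Moreover,
\begin{equation}\label{eq:stopping}
\sum_{j\ge0}(1-\theta)T^jD^-=D^+ .
\end{equation}
Indeed, the left-hand side is at most $(1-\theta)f=D^+$, and its mass telescopes to $|D^-|=|D^+|$.

Let $a'<a$. The restriction of $D^-$ to $\{\iota<a'\}$ is at most $Bd\,e^{a'}P_Z\otimes\bar p_t$. Its image under $T^j$ is therefore at most $Bd\,e^{a'}P_Z\otimes(\bar p_t\KK^j)$. By Markov's inequality, $P_Z(\iota(\cdot,y)\ge a)\le e^{-a}$ for every $y$. We split \eqref{eq:stopping} at $j=m$, and split $D^-$ at $\iota=a'$ in the first $m$ terms. This gives
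\[
\Delta\coloneqq D^+(\iota\ge a)-D^-(\iota\ge a')\le mBd\,e^{a'-a}+2n_t/m .
\]
If $\Delta>0$, we take $m=\lceil4n_t/\Delta\rceil$, which is at most $5n_t/\Delta$ because $\Delta\le n_t$. Then
\begin{equation}\label{eq:rankone}
n_t\ge\frac{\Delta^2e^{a-a'}}{10Bd}.
\end{equation}

\emph{Step 2: Choice of the levels.} We have $\E\xi_1=0$, and differentiation under the integral gives $\E[\iota_1\xi_1]=\frac{\d}{\d t}I(Z_1;(Y_t)_1)$. For standard normal $\epsilon$, the identity
\[
\frac{\d}{\d\gamma}I(Z_1;\sqrt\gamma Z_1+\epsilon)=\frac12\E\Var(Z_1\mid\sqrt\gamma Z_1+\epsilon)
\]
of \cite{gsv}, together with \eqref{eq:snr}, shows that $\E[\iota_1\xi_1]>0$. For a small $\beta>0$, we therefore have $0<w'<w$, where $w\coloneqq\Var\iota_1$ and $w'\coloneqq\Var(\iota_1-\beta\xi_1)$. Choose $q\in(0,1)$ with $q^2/w'>1/w$, and put
\[
a\coloneqq d(\E\iota_1+\delta),\qquad a'\coloneqq d(\E\iota_1+q\delta).
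\]
For small $\delta>0$, Cram\'er's theorem \cite[Section 2.2]{dz} states that
\[
P(\iota\ge a)=e^{-Ad+o(d)},\qquad P(\iota-\beta\xi\ge a')\le e^{-A'd},
\]
where $A,A'$ are the values of the Legendre transforms of the respective cumulant generating functions. Expansion at the mean gives $A=\delta^2/(2w)+o(\delta^2)$ and $A'=q^2\delta^2/(2w')+o(\delta^2)$. We fix $\delta$ such that $A<A'$ and $2A<(1-q)\delta$. For large $d$ we have $a-\beta\ge a'$, and hence
\[
D^+(\iota\ge a)\ge P(\iota\ge a,\ \xi\ge1)\ge P(\iota\ge a)-e^{-A'd},\qquad D^-(\iota\ge a')\le Bd\,e^{-A'd}.
\]
Thus $\Delta\ge e^{-Ad-o(d)}$, and \eqref{eq:rankone} gives $n_t\ge\exp\big(((1-q)\delta-2A)d-o(d)\big)$.

Consequently, for each $t\in(0,1/2)$ there is an integer $k(t)$, independent of the bridge, such that $n_t\ge e^{d/k(t)}$ whenever $d\ge k(t)$ and the KFE holds at $t$. Some set $\{t:k(t)=k\}$ has positive outer measure $m_0$. Then $\bar N\ge m_0e^{d/k}$ for all $d\ge k$, which proves the claim.
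\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Gaussian bridges of order $r$ have rank at most $r$. It suffices to prove the upper bounds for the former and the lower bounds for the latter. Part i) follows from Theorem \ref{th:one} with $b=s$ and Theorem \ref{th:lower} ii). The upper bound in ii) follows from Theorem \ref{th:many} with $\varepsilon\to0$, since $\mathcal I(z)\le C_d$, $L(z)=O(\sqrt d)$ and $\Lambda(z)=O(\log d)$ for $\|z\|\le s\sqrt d$. Remark \ref{rem:old} gives $\mathsf N_r\ge L_d$.

For the remaining bound, let $Z$ be uniform on the ball of radius $s\sqrt d$. By Stirling's formula, its differential entropy is $h(Z)=\frac d2\log(2\pi es^2)-O(\log d)$. The entropy power inequality $e^{2h(Y_1)/d}\ge e^{2h(Z)/d}+2\pi e\rho^2$, see \cite{cover}, yields
\[
I(Z;Y_1)=h(Y_1)-\tfrac d2\log(2\pi e\rho^2)\ge C_d-O(\log d).
\]
If $\bar N\ge C_d/\log r$, there is nothing to prove. Otherwise $\bar N\le2C_d$. Since $V\asymp\sqrt d$, Theorem \ref{th:lower} i) then gives $\bar N\log r\ge C_d-O(\sqrt d\log d)$, with a constant independent of $r$. The supremum of $N$ over the ball is at least $\bar N$.
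\end{proof}

\end{document}
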